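# Fair $k$-Center: a Priority Approach in Low Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-center asks for a few representatives that are close to all of the data and respect a quota for each group. Gan, Golin, Yang and Zhang showed that, in metrics of finite doubling dimension, it has deterministic $(3+\epsilon)$-approximations in the one-pass streaming and MapReduce models. We give a short proof of both statements. Each point receives a numerical priority once, on arrival. It is discarded when this priority is small compared with the $(k+1)$-st highest in its group. Two inequalities about priorities bound both the error and the size of the resulting coreset. There are no radius guesses, phases or merging steps, and one routine serves both models.

## 1. Introduction

A large data set is often replaced by a few representative points before it is analyzed further. When the data describes people, a summary chosen only by distance can over-represent some groups. The fair $k$-center problem (Kleindessner et al., 2019) prevents this by limiting the number of representatives taken from each group.

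The data may also be too large to store on one machine. Gan et al. (2023) showed that in low dimensions this costs only an additive $\epsilon$ in the approximation ratio. This paper gives a simpler proof of their result.

### 1.1. Definition of the Fair $k$-Center Problem

The input is a finite set $P$ of points in a metric space $(\mathcal X,d)$. Each point $p$ has a group $g(p)\in\{1,\dots,m\}$. Group $j$ has capacity $k_j$, and $k=\sum_j k_j\ge1$. A set $S\subseteq P$ is *feasible* if it has at most $k_j$ points of each group $j$. Its cost is $C(S)=\max_{p\in P}d(p,S)$, and $OPT$ is the least cost of a feasible set. We assume that a nonempty feasible set exists.

In the *streaming* (dynamic incremental) model, the points arrive one at a time and are read once. In the *MapReduce* model, they are split into sets $P_1,\dots,P_\ell$ held by $\ell$ processors, each of which sends one message to a coordinator.

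**Theorem 1.1.** *Let $\mathcal X$ have doubling dimension $D$, let $0<\epsilon\le1$, and put $N=k(512/\epsilon)^D$. There are deterministic algorithms with the following guarantees. Neither needs to know $D$, $|P|$ or any bound on the distances.*

1. ***MapReduce.*** *Processor $t$ works for $O(|P_t|N)$ time and sends at most $mN$ points. The coordinator finds a $(3+\epsilon)$-approximate solution in $O(\ell mkN)$ time.*
2. ***Streaming.*** *The algorithm stores $O(mN)$ points and handles each arrival in $O(N)$ worst-case time. At any moment it can report, in $O(mkN)$ time, a $(3+\epsilon)$-approximate solution for the points read so far.*

For fixed $D$, these space, communication and solution-time bounds match those of Gan et al. Rescaled to the ratio $3+\epsilon$, their stated bounds have $72$ (MapReduce) and $288$ (streaming) in place of $512$. Appendix A lowers our constants to $32$ and $128$, so their bounds also follow when $D$ grows.

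The only outside result we use is the static 3-approximation that Gan et al. also apply to their coreset. It is needed only for its speed, since Appendix B proves a slower substitute.

### 1.2. Related Works

Static 3-approximations were given by Chen et al. (2016) and, in $O(nk)$ time, by Jones et al. (2020). For general metrics, Chiplunkar et al. (2020) gave a two-pass $(3+\epsilon)$-approximation and a distributed $(17+\epsilon)$-approximation. One-pass algorithms with larger ratios appear in Kale (2019), Guo et al. (2025) and, for Euclidean space, Lin et al. (2026).

Three earlier approaches reach $3+\epsilon$ in doubling metrics.

- Gan et al. (2023) maintain a net whose points carry group vectors and substitute centers. In a stream, they run the doubling algorithm of Charikar et al. (2004) alongside it to bound $OPT$ from below, and rebuild the net whenever that bound grows. MapReduce has its own construction.
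- Pietracaprina et al. (2020) had already treated the more general matroid center problem with outliers in both models. They estimate a $k$-center radius, build a finer clustering, and keep a maximal independent set in each cluster.
- Pellizzoni et al. (2023) handle matroid center with deletions as well, using an augmented cover tree that stores all of the points.

Several of our ingredients are known. Summarizing each group separately is done by Addanki et al. (2022) and Kurkure et al. (2024) for fair diversity, and by Guo et al. (2025) for fair $k$-center with a guessed radius. Lemma 3.2 is the standard coreset argument; compare Lemma 3.1 of Pietracaprina et al. The geometric series in Lemma 3.3 also underlies the doubling algorithm. Our priorities are a real-valued analogue of levels in a cover tree (Beygelzimer et al., 2006), whose use for online $k$-center is described in lecture notes of Dasgupta. They play the role of the insertion radii of Gonzalez (1985).

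The simplification comes from the one-line rule that assigns the priorities, which we have not found in earlier work. It makes no reference to a current radius, so no radius has to be initialized and nothing has to be reclustered. The priorities also supply the lower bound on $OPT$, so no second algorithm is needed.

## 2. Notation and Terminology

Balls are closed and may be centered anywhere in $\mathcal X$. Distinct input points may share a location. Storing a point takes unit space, and evaluating a distance takes unit time.

The *doubling dimension* of $\mathcal X$ is the least $D$ such that every ball is covered by at most $2^D$ balls of half its radius. We use two standard counting facts.

**Lemma 2.1.** *Let $A$ be covered by at most $k$ balls of radius $R\ge0$.*

*(a) Among any $k+1$ points of $A$, some two are at distance at most $2R$.*

*(b) If $0<\gamma\le1$ and all pairwise distances in $A$ exceed $\gamma R$, then $|A|\le k(4/\gamma)^D$.*

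*Proof.* For (a), two of the points share a ball. For (b), halve the radius $i=\lceil\log_2(2/\gamma)\rceil$ times. This covers $A$ by at most $k2^{iD}\le k(4/\gamma)^D$ balls of radius at most $\gamma R/2$. Each contains at most one point of $A$. ∎

**Theorem 2.2** (Jones et al., 2020)**.** *On an instance with $n$ points, a feasible set of cost at most $3\cdot OPT$ can be computed deterministically in $O(nk)$ time.*

We call this the JNN algorithm. It does not matter whether the capacities are upper bounds or exact counts: one can lower each $k_j$ to at most the size of its group, and adding centers never raises the cost.

## 3. Coreset Technique

We first state what a summary must preserve.

**Definition 3.1.** A set $Y\subseteq P$ is an *$\eta$-cover* of $P$ if every $p\in P$ is within distance $\eta$ of a point of $Y$ in the same group as $p$.

**Lemma 3.2.** *Let $Y$ be an $\eta$-cover of $P$. Let $S$ be a $\rho$-approximate solution of the instance $Y$ with the same capacities. Then $S$ is feasible for $P$, and $C(S)\le\rho\cdot OPT+(\rho+1)\eta$.*

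*Proof.* Move each center of an optimal solution for $P$ to a point of $Y$ in the same group, at distance at most $\eta$. This gives a feasible subset of $Y$ of cost at most $OPT+\eta$. Hence every point of $Y$ is within $\rho(OPT+\eta)$ of $S$. Every point of $P$ is within $\eta$ of $Y$. ∎

Covers can be built one group at a time, so the following algorithm ignores groups.

> **Algorithm 1.** Summarizing a stream, with parameter $0<\theta<1$
>
> Start with $Y=\emptyset$. When a point $p$ arrives:
>
> 1. Give $p$ the permanent *priority*
> $$w(p)=\min\{\,d(p,q)\;:\;q\in Y,\ d(p,q)\le w(q)/2\,\},\qquad \min\emptyset=\infty,$$
> and add $p$ to $Y$.
> 2. Let $W$ be the $(k+1)$-st highest priority in $Y$, or $0$ if $|Y|\le k$.
> 3. Delete from $Y$ every point of priority at most $\theta W$.

The first point has priority $\infty$. While it is stored, it qualifies as $q$ in step 1, so every later priority is finite. Since $k\ge1$, $W$ is finite too, and the first point is never deleted.

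For example, the stream $0,8,9,13$ on a line receives priorities $\infty,8,1,13$ if nothing is deleted. The points $8$ and $9$ do not qualify for $13$, because their priorities are too low. This restriction prevents long chains of short steps.

Write $Z$ for the set of points read so far. The next lemma is the heart of the proof. It holds for any deletion rule that keeps the first point.

**Lemma 3.3.** *At every moment:*

- *(Packing) Any two distinct points $p,q\in Y$ satisfy $d(p,q)\ge\frac12\min\{w(p),w(q)\}$.*
- *(Covering) For every real $\tau\ge0$, each point of $Z$ is within $2\tau$ of a point of $Z$ whose priority exceeds $\tau$.*

*Proof.* For packing, say $q$ arrived first. Then $q$ was in $Y$ when $p$ arrived. If $q$ qualified in step 1, then $d(p,q)\ge w(p)$. Otherwise $d(p,q)>w(q)/2$.

For covering, call a point $q$ attaining the minimum in step 1 the *parent* of $p$, so that
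$$d(p,q)=w(p)\le w(q)/2.$$
Starting from any point of $Z$, follow parents until the current point has priority above $\tau$. This must happen, because parents arrive earlier and the first point has priority $\infty$. Each step has length equal to the priority of the point it leaves. So every step has length at most $\tau$, and each is at most half as long as the next. The total length is at most $\tau+\tau/2+\tau/4+\cdots=2\tau$. ∎

Applying the covering property at $\tau=W$ bounds the size of $Y$. Applying it at $\tau=\theta W$ bounds the error.

**Lemma 3.4.** *After each update of Algorithm 1:*

*(a) $|Y|\le k(16/\theta)^D$.*

*(b) If $Z$ is covered by at most $k$ balls of radius $R$, then every point of $Z$ is within $8\theta R$ of $Y$.*

*Proof.* If $W>0$, the $k+1$ points of highest priority survive step 3. So $W$ never decreases, and therefore
$$Y=\{p\in Z: w(p)>\theta W\}.\tag{1}$$

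(a) By (1) and step 2, at most $k$ points of $Z$ have priority above $W$. By covering, the balls of radius $2W$ around them cover $Z$. By (1) and packing, all pairwise distances in $Y$ exceed $\theta W/2$. Apply Lemma 2.1(b) with radius $2W$ and $\gamma=\theta/4$.

(b) If $W>0$, packing gives $k+1$ points at pairwise distance at least $W/2$, so $W\le4R$ by Lemma 2.1(a). This also holds if $W=0$. By covering and (1), every point of $Z$ is within $2\theta W\le8\theta R$ of $Y$. ∎

An update takes $O(|Y|)$ time if $Y$ is kept as a list sorted by priority. Parents appear only in the analysis and are not stored.

**Corollary 3.5.** *Partition $P$ into parts, each contained in a single group. Run Algorithm 1 on each part, in any order of its points, with $\theta=\epsilon/32$. Then each summary has at most $N$ points, and JNN applied to the union of the summaries returns a $(3+\epsilon)$-approximate solution for $P$.*

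*Proof.* The size bound is Lemma 3.4(a). Every part is covered by the balls of radius $OPT$ around the at most $k$ optimal centers of $P$; these centers need not lie in the part. By Lemma 3.4(b), the union is an $\eta$-cover with $\eta=\epsilon\cdot OPT/4$. Lemma 3.2 with $\rho=3$ finishes the proof. ∎

More generally, taking $\theta=\epsilon/(8\rho+8)$ turns any static $\rho$-approximation into a $(\rho+\epsilon)$-approximation. It remains to choose the partition in each model.

## 4. The MapReduce Setting

*Proof of Theorem 1.1(1).* Partition $P$ by processor and group. Processor $t$ runs Algorithm 1 on each of its at most $m$ parts, in $O(|P_t|N)$ total time, and sends the summaries. These contain at most $mN$ points. The coordinator runs JNN on the at most $\ell mN$ points it receives, in $O(\ell mkN)$ time. Corollary 3.5 gives the ratio. ∎

## 5. The Dynamic/Streaming Setting

### 5.1. Robust Setting

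*Proof of Theorem 1.1(2).* Keep one copy of Algorithm 1 per group, and pass each arriving point to the copy for its group. This takes $O(N)$ time, and at most $mN+1$ points are ever stored at once. To report a solution, run JNN on the stored points, in $O(mkN)$ time. Corollary 3.5, applied to the points read so far, gives the ratio. ∎

### 5.2. A Fixed-Memory Variant

Following Ceccarello et al. (2019), Gan et al. also consider fixing the memory instead of the accuracy. Priorities give a direct way to do this, in either model. Replace steps 2 and 3 by the rule: *if $|Y|>Q$, delete a point of lowest priority.*

**Theorem 5.1.** *If $Q\ge k(64/\epsilon)^D$, this variant is a $(3+\epsilon)$-approximation in both models.*

*Proof.* Let $\tau=\epsilon\cdot OPT/8$, and suppose that a point of priority above $\tau$ is deleted. Just before the deletion, $Q+1$ stored points have priority above $\tau$. By packing, their pairwise distances exceed $\epsilon\cdot OPT/16$. This contradicts Lemma 2.1(b) with $R=OPT$ and $\gamma=\epsilon/16$.

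Hence all points of priority above $\tau$ are kept. By covering, the union of the summaries is a $2\tau$-cover, and Lemma 3.2 applies. ∎

## 6. Future Direction

The argument relies on priorities never changing, which suits insertions only. It would be interesting to find an equally short rule for sliding windows. We have not run experiments, so the behavior of the fixed-memory variant on high-dimensional data also remains to be tested.

## References

Addanki, R., McGregor, A., Meliou, A., and Moumoulidou, Z. Improved approximation and scalability for fair max-min diversification. arXiv:2201.06678, 2022.

Beygelzimer, A., Kakade, S., and Langford, J. Cover trees for nearest neighbor. In *ICML*, 2006.

Ceccarello, M., Pietracaprina, A., and Pucci, G. Solving $k$-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. *Proc. VLDB Endowment*, 12(7):766–778, 2019.

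Charikar, M., Chekuri, C., Feder, T., and Motwani, R. Incremental clustering and dynamic information retrieval. *SIAM J. Computing*, 33(6):1417–1440, 2004.

Chen, D. Z., Li, J., Liang, H., and Wang, H. Matroid and knapsack center problems. *Algorithmica*, 75(1):27–52, 2016.

Chiplunkar, A., Kale, S., and Ramamoorthy, S. N. How to solve fair $k$-center in massive data models. In *ICML*, pp. 1877–1886, 2020.

Dasgupta, S. Lecture notes on online and streaming clustering. CSE 291, UC San Diego.

Gan, J., Golin, M. J., Yang, Z., and Zhang, Y. Fair $k$-center: a coreset approach in low dimensions. arXiv:2302.09911, 2023.

Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

Guo, L., Lin, Z., Jia, C., and Chen, C. Improved streaming algorithm for fair $k$-center clustering. arXiv:2510.05937, 2025.

Jones, M., Nguyen, H., and Nguyen, T. Fair $k$-centers via maximum matching. In *ICML*, pp. 4940–4949, 2020.

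Kale, S. Small space stream summary for matroid center. In *APPROX/RANDOM*, 2019.

Kleindessner, M., Awasthi, P., and Morgenstern, J. Fair $k$-center clustering for data summarization. In *ICML*, pp. 3448–3457, 2019.

Kurkure, Y., Shamo, M., Wiseman, J., Galhotra, S., and Sintos, S. Faster algorithms for fair max-min diversification in $\mathbb R^d$. arXiv:2404.04713, 2024.

Lin, Z., Jia, C., Guo, L., and Chen, C. Parameterized and streaming algorithms for Euclidean fair $k$-center clustering. arXiv:2609.06384, 2026.

Pellizzoni, P., Pietracaprina, A., and Pucci, G. Fully dynamic clustering and diversity maximization in doubling metrics. arXiv:2302.07771, 2023.

Pietracaprina, A., Pucci, G., and Soldà, F. Coreset-based strategies for robust center-type problems. arXiv:2002.07463, 2020.

## A. Smaller Constants

This appendix is not needed for Theorem 1.1. It lowers the constant $512$, still without knowledge of $D$.

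For a nonempty $A\subseteq P$, run the greedy procedure of Gonzalez (1985). Start from any point, and repeatedly choose the point farthest from those already chosen, until $\min\{k,|A|\}$ points are chosen. Let $\lambda(A)$ be the largest distance from a point of $A$ to the chosen set.

Then $A$ is covered by at most $k$ balls of radius $\lambda(A)$. If $\lambda(A)>0$, the chosen points and one more farthest point are pairwise at least $\lambda(A)$ apart. So $\lambda(A)\le2\cdot OPT$ by Lemma 2.1(a).

**Streaming, with $N=k(128/\epsilon)^D$.** Take $\theta=\epsilon/16$ and set $W=\lambda(Y)$ in step 2. An update now takes $O(kN)$ time.

Every deleted point has priority at most $2\theta\cdot OPT$, where $OPT$ refers to all points read so far. By covering, the summaries form a $(4\theta\cdot OPT)$-cover, and Lemma 3.2 gives the ratio $3+\epsilon$. After step 3, $Y$ is covered by at most $k$ balls of radius $W$, and its pairwise distances exceed $\theta W/2$. Lemma 2.1(b) gives $|Y|\le k(8/\theta)^D=N$.

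**MapReduce, with $N=k(32/\epsilon)^D$.** A processor can read its data repeatedly, so it may apply the usual static net construction, as in Pietracaprina et al. (2020), to each part $Z$. Take $\theta=\epsilon/8$, scan $Z$, and keep a point if it is farther than $\theta\lambda(Z)$ from all points kept so far.

The kept points of all parts form a $(2\theta\cdot OPT)$-cover, so the ratio is again $3+\epsilon$. By Lemma 2.1(b), each part contributes at most $k(4/\theta)^D=N$ points.

## B. A Static 3-Approximation

The following known algorithm (Chen et al., 2016) can replace Theorem 2.2 if polynomial time is enough.

Try each pairwise distance $r$ of the instance, including $0$, in increasing order. Choose a maximal set $H$ of points with pairwise distances above $2r$. By bipartite matching, try to assign each $h\in H$ to a group that has a point within $r$ of $h$, using group $j$ at most $k_j$ times. At the first success, output one such point for each $h$.

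The output is feasible. Its cost is at most $3r$, since every point is within $2r$ of $H$. When $r=OPT$, the points of $H$ have distinct nearest optimal centers, and the groups of those centers form a valid assignment. Hence the first success has $r\le OPT$. ∎
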